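# Optimal histograms in sublinear space

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha showed that an optimal $B$-bucket V-Optimal histogram of $n$ numbers can be built in $O(n^2B)$ time and $O(n)$ space. We show that linear space is not needed. With read-only input and unit-cost arithmetic, for every fixed $\varepsilon>0$ and every $B$, the exact optimum can be found deterministically in $O(n^{1+\varepsilon}B)$ time using $n/2^{\Omega(\sqrt{\log n})}$ words. For least-squares histograms with polynomial pieces of fixed degree, we obtain the same space and $O(n^{2-\delta}B)$ time, where $\delta>0$ depends on the degree.

We also give a conditional converse. A polynomial-time V-Optimal algorithm using $n/2^{\omega(\sqrt{\log n})}$ words of the size ours needs would beat the best known space bound for polynomial-time reachability in sparse directed graphs. Finally, we give sublinear-space algorithms for choosing the best $B$ Haar coefficients.

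## 1 Introduction

We compute a synopsis because the data is large, so it is awkward if the computation needs as much memory as the data. The classical dynamic program (DP) for the V-Optimal histogram [3, 12] takes $O(n^2B)$ time and $O(nB)$ space. Guha [9, Theorem 4.4] reduced the space to $O(n)$ without increasing the time, and regarded linear space as optimal for offline algorithms. This is true if the input is counted. However, the input only has to be read, while that algorithm also writes several arrays of length $n$.

Approximate histograms can be built in little space [10]. Among exact methods, pruning [15, 17, 18] is very fast in practice, but it also stores at least one row of the DP table.

Sublinear space is known for some other path problems. Refining Savitch's recursion [19], Barnes, Buss, Ruzzo and Schieber [1] decide reachability in an $N$-vertex directed graph in polynomial time and $N/2^{\Theta(\sqrt{\log N})}$ space. This is still the best bound known [5], and it was recently extended to distances with polynomially bounded weights [4]. Kiyomi, Horiyama and Otachi [14] obtained a similar bound for longest common subsequences.

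These are the closest earlier results, and they do not settle our problem. The graph of the histogram DP has $nB$ vertices, so the general bounds help only when $B\le 2^{O(\sqrt{\log n})}$. The method of [14] needs edges between neighbouring cells of the table, whereas a bucket can have any length.

**Question.** *We ask the following.*

1. *Can the optimal histogram be found in $o(n)$ words and polynomial time, for every $B$?*
2. *Can this be done within the time bound of [9]?*
3. *How far can the space be reduced?*

We answer the first two questions affirmatively, and tie the third to directed reachability. Throughout, the input is read-only and arithmetic has unit cost.

**Example 1: Histograms.** For V-Optimal histograms, with or without workload weights, we achieve $O(n^{1+\varepsilon}B)$ time and $n/2^{\Omega(\sqrt{\log n})}$ words simultaneously.

**Example 2: Piecewise polynomials.** The DP of [9] applies to many errors. For every error that is a fixed semialgebraic function of a constant number of prefix sums, we achieve $O(n^{2-\delta}B)$ time and $n/2^{\Omega(\sqrt{\log n})}$ words, with $\delta>0$ depending on the error.

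**Example 3: Wavelets.** The best $B$ Haar coefficients are found in [9] in $O(n)$ space. The time there is $O(n^2)$ for maximum error and $O(n^2\log B)$ for additive errors. At a small cost in time, we reduce the space to $O(\log n)$ words for maximum error and $n/2^{\Omega(\sqrt{\log n})}$ words for additive errors.

### 1.1 Our contributions and overview

- Section 3 gives a recursion that never holds a full row of the DP table.
- Section 4 proves the main result, Theorem 4.4. Sections 5 and 6 treat the other two examples.
- Section 7 reduces sparse directed reachability to the unweighted V-Optimal problem on integers of $O(\log n)$ bits. Our saving in space is superpolylogarithmic but subpolynomial. The reduction shows that a saving of $2^{\omega(\sqrt{\log n})}$ would improve [1] on sparse graphs.

The results are asymptotic, and we report no experiments.

## 2 Definitions and Preliminaries

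Logarithms are to base 2. A word holds an index or a real number, and arithmetic operations and comparisons take one step, as in [9]. The input is a read-only array and the output is a write-only stream. *Space* counts all other words.

We do not pack many numbers into one word. On unweighted integers of $O(\log n)$ bits, every number used in Section 4 is a fixed expression in prefix sums and in sums of at most $B$ bucket costs. It is therefore a rational of $O(B\log n)$ bits, like an entry of the classical table.

Let $c(j,i)$ be the cost of the bucket holding items $j+1,\dots,i$, with $c(i,i)=0$. An *$\ell$-step path* is a sequence of positions $p_0\le\dots\le p_\ell$. Its cost is $\sum_t c(p_{t-1},p_t)$.

**Problem 1 (Histogram).** *Given $2\le B\le n$, find a cheapest $B$-step path from $0$ to $n$.*

In the V-Optimal problem we have values $x_r$ and weights $w_r>0$, all equal to $1$ in the unweighted case. Put $W_i=\sum_{r\le i}w_r$ and $S_i=\sum_{r\le i}w_rx_r$. The error of a nonempty bucket is
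$$\min_\mu\sum_{r=j+1}^i w_r(x_r-\mu)^2=\sum_{r=j+1}^i w_rx_r^2-\frac{(S_i-S_j)^2}{W_i-W_j}.$$
We call the last fraction the *gain* of the bucket. The first term has the same total in every histogram, so we take $c(j,i)$ to be minus the gain.

For $n$ a power of two, the Haar coefficients consist of the overall average and one coefficient $c_v$ for each internal node $v$ of a complete binary tree over the data. Keeping $c_v$ adds $c_v$ to the leaves below the left child of $v$ and subtracts it from those below the right child. If $v$ has $n_v$ leaves, then $c_v$ can be computed from the input in $O(n_v)$ time and $O(1)$ words.

**Problem 2 (Wavelet synopsis).** *Keep at most $B<n$ coefficients so that the reconstruction $\hat x$ minimizes the sum, or the maximum, of the values $\mathrm{err}_i(\hat x_i)$. Each $\mathrm{err}_i$ can be evaluated in $O(1)$ time.*

We use three standard facts.

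- **(F1)** A fixed first-order formula over the reals is equivalent to a fixed Boolean combination of polynomial sign conditions [2]. It can therefore be evaluated in $O(1)$ steps.
- **(F2)** The lower envelope of $m$ distinct quadratics in one variable has at most $2m-1$ pieces. It can be built by merging in $O(m\log m)$ time and $O(m)$ words [20]. We represent a breakpoint by two quadratics and a choice of root, and compare breakpoints by (F1).
- **(F3)** In fixed dimension, $q$ hyperplanes can be preprocessed in $q^{O(1)}$ time so that the face of their arrangement containing a query point is found in $O(\log q)$ time [6].

## 3 The general technique

Fix an integer $1\le s\le\log n$. Divide the positions $0,\dots,n$ into $k=2^s$ consecutive *blocks*, each of size at most $m=\lceil(n+1)/k\rceil$. We identify a block with its index.

A *block step* takes blocks $P\le Q$ and a vector $u$ on $P$, whose entries may be $\infty$. It returns
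$$v(i)=\min_{j\in P,\ j\le i}\{u(j)+c(j,i)\}\qquad(i\in Q),$$
together with a minimizing $j$ for each finite entry.

As in [1, 14], we guess which blocks the path visits and keep vectors on those blocks only. Neither obvious way of dividing the path is affordable.

- *Halving the number of steps* gives $\log B$ levels, each costing a factor $k$ in time.
- *Halving the range of positions* gives only $s$ levels. But each must guess how many steps fall on either side, at a cost of a factor $B$.

We therefore divide the path into three parts.

*Guess a short interval of steps during which the path crosses the middle of its range. The parts before and after have half the range. The part in between has far fewer steps.*

Let $r=\lceil\sqrt{\log B}\rceil$ and $T=2^r$.

```
Algorithm Push(ℓ, P, Q, u)
1. If ℓ = 0, return u if P = Q, and the all-∞ vector otherwise.
2. If ℓ = 1 or P = Q, apply ℓ block steps and return the result.
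3. h ← ⌊(P+Q)/2⌋;  v ← the all-∞ vector on Q.
4. Cut [0,ℓ] at integers into at most T intervals of length ≤ ⌈ℓ/T⌉.
5. For each such interval [t,t'] and all P ≤ P' ≤ h < Q' ≤ Q:
6.     u1 ← Push(t, P, P', u)
7.     u2 ← Push(t'−t, P', Q', u1)
8.     v  ← entrywise minimum of v and Push(ℓ−t', Q', Q, u2)
9. Return v.
```

**Lemma 3.1.** *Suppose a block step takes time $\theta\ge m$ and $O(m)$ words, and let $1\le\ell\le B$. For each $i\in Q$, Push returns the minimum over $j\in P$ of $u(j)$ plus the cost of a cheapest $\ell$-step path from $j$ to $i$. It takes $\theta\ell\,2^{O(s^2+sr)}$ time and $O((s+r)m)$ words.*

**Proof.** Say that a call has type $(d,g)$ if $\ell\le T^d$ and $Q-P<2^g$. A call that reaches line 3 has $d,g\ge1$. Its calls in lines 6 and 8 have type $(d,g-1)$, and its call in line 7 has type $(d-1,g)$. The initial call has type $(d,s)$ with $d=\lceil\log_T\ell\rceil\le r$. Hence the recursion has depth at most $s+r$. Each active call holds $O(1)$ vectors, which gives the space bound.

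Lines 1 and 2 are correct because a path with both ends in one block stays in that block. For the other calls, induction shows that every finite candidate in line 8 comes from a valid path. Conversely, any path starts in a block at most $h$ and ends in a block greater than $h$. For some interval $[t,t']$, it is therefore in a block $P'\le h$ after $t$ steps and in a block $Q'>h$ after $t'$ steps. The corresponding iteration accounts for this path.

For the time, give each call that stops in line 1 or 2 the weight $\max(1,\ell)$. Let $\tau(d,g)$ be the largest total weight arising from a call of type $(d,g)$. The running time is $O(\theta\,\tau(d,g))$. A stopping call has weight at most $T^d$, and any other call has total weight at most
$$Tk^2\bigl(2\tau(d,g-1)+\tau(d-1,g)\bigr).$$
It follows by induction that
$$\tau(d,g)\le(2k^2T)^d(4k^2T)^g,$$
since each of the two terms contributes at most half of this bound. For the initial call, $T^d\le T\ell$. Thus $\tau(d,s)\le \ell\,T(2k^2)^r(4k^2T)^s=\ell\,2^{O(s^2+sr)}$. ∎

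**Theorem 3.2.** *If a block step takes time $\theta\ge m$ and $O(m)$ words, then Problem 1 can be solved in time $\theta B\,2^{O(s^2+s\sqrt{\log B})}$ using $O\bigl((s+\sqrt{\log B})\,n/2^s+\log n\bigr)$ words.*

**Proof.** We recover the path by finding its middle and recursing, as in [9, 11]. Suppose we want a cheapest $\ell$-step path from $p$ to $q$, where $\ell\ge2$. For each block $Z$ from that of $p$ to that of $q$, do the following.

1. Start with the vector that is $0$ at $p$ and $\infty$ elsewhere. Push it $\lfloor\ell/2\rfloor$ steps to $Z$.
2. Tag each entry with its own position.
3. Push the result $\lceil\ell/2\rceil$ steps to the block of $q$. Every minimum inherits the tag of its minimizer.

The best entry at $q$, over all $Z$, is tagged with the middle position of an optimal path. Recurse on the left half, output this position, and recurse on the right half.

On each of the $\lceil\log B\rceil$ levels, the values of $\ell$ add up to at most $B$. Each subproblem makes at most $2k$ calls to Push, so Lemma 3.1 gives the time bound. The subproblems reuse the same space, apart from a stack of $O(\log B)$ words. ∎

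## 4 Example I: Histograms

### 4.1 Previous algorithms

The algorithms of [9, 12] try every pair $(j,i)$. Doing this in a block step gives sublinear space, but the overhead of Theorem 3.2 then takes the time above $n^2B$. We need a faster block step.

We start from the idea of functional pruning [15, 17], which keeps the value of the last bucket as a variable. We then remove pieces of an envelope in a sweep, much as arcs are removed in Fortune's algorithm [7].

### 4.2 Applying the technique

Consider at most $m$ *sources* $j$, all preceding at most $m$ *targets* $i$. Discard the sources with $u(j)=\infty$, and assume that some remain. Let $X=1+\max_r|x_r|$ and
$$\Lambda(\mu)=\min_j\{u(j)-W_j\mu^2+2S_j\mu\}.$$
The function $(W_i-W_j)\mu^2-2(S_i-S_j)\mu$ has minimum $c(j,i)$, attained at the mean of the bucket. Therefore
$$v(i)=\min_{|\mu|\le X}\{\Lambda(\mu)+W_i\mu^2-2S_i\mu\}.$$

By (F2), $\Lambda$ divides $[-X,X]$ into fewer than $2m$ closed intervals $I_1,I_2,\dots$, listed from left to right. We call them *pieces*. Each belongs to one source. Define
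$$\psi_a(t,y)=\min_{\mu\in I_a}\{\Lambda(\mu)+t\mu^2-2y\mu\}.$$
Then $v(i)=\min_a\psi_a(W_i,S_i)$, and the source of a minimizing piece is a minimizing source.

### 4.3 Performing a block step efficiently

We maintain a sublist of the pieces. An interior piece $a$, with neighbours $a^-$ and $a^+$ in the list, is *redundant at $t$* if
$$\psi_a(t,y)\ge\min\{\psi_{a^-}(t,y),\psi_{a^+}(t,y)\}\quad\text{for all real }y.$$
By (F1), this can be tested in $O(1)$ time. So can any comparison between two values of $\psi$.

**Lemma 4.1.** *A piece that is redundant at $t$ is redundant, with the same neighbours, at every $t'<t$.*

**Proof.** Suppose $a$ is not redundant at $t'$. Then for some $y'$, the function $\nu\mapsto\Lambda(\nu)+t'\nu^2-2y'\nu$ is smaller at some $\mu\in I_a$ than its minimum over $I_{a^-}\cup I_{a^+}$. Adding $(t-t')(\nu-\mu)^2$ preserves this property. Up to a constant, the new function is $\Lambda(\nu)+t\nu^2-2y\nu$ with $y=y'+(t-t')\mu$. So $a$ is not redundant at $t$. ∎

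**Lemma 4.2.** *If no piece of the list is redundant at $t$, then for any $y$ a piece of the list minimizing $\psi_a(t,y)$ can be found by binary search.*

**Proof.** We omit $t$ and put $\Delta_a=\psi_a-\psi_{a^+}$. First, $\Delta_a$ is nondecreasing in $y$. To see this, let $y<y'$, let $\mu$ attain $\psi_a(y')$, and let $\nu$ attain $\psi_{a^+}(y)$. Then
$$\psi_a(y)\le\psi_a(y')+2(y'-y)\mu,\qquad \psi_{a^+}(y')\le\psi_{a^+}(y)-2(y'-y)\nu .$$
Since $\mu\le\nu$, adding these gives $\Delta_a(y)\le\Delta_a(y')$.

An interior piece $a$ is not redundant, so some $y_0$ satisfies $\Delta_{a^-}(y_0)>0>\Delta_a(y_0)$. If $\Delta_{a^-}(y)\le0$, then $y<y_0$, and hence $\Delta_a(y)<0$. Thus once the condition $\Delta_a(y)\le0$ holds, it holds for the rest of the list. The first piece satisfying it is a minimizer. If there is none, the last piece is a minimizer. ∎

**Lemma 4.3.** *A V-Optimal block step takes $O(n+m\log^2m)$ time and $O(m)$ words.*

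**Proof.** One scan of the input gives $X$ and the prefix sums on the two blocks.

Suppose first that $P<Q$. Build $\Lambda$ and store its pieces in a balanced search tree with neighbour links. For each interior piece, find the largest target $i$ such that the piece is redundant at $W_i$, if there is one. By Lemma 4.1, this is a binary search. Keep these indices as keys in a max-heap.

Process the targets in decreasing order. Before answering $i$, repeatedly delete a piece whose key is at least $i$, recomputing the keys of its two neighbours after each deletion. By Lemma 4.1, a deletion does not change the minimum for $i$ or for any target still to come. When the deletions stop, no piece is redundant at $W_i$, and Lemma 4.2 gives $v(i)$. Each piece is deleted at most once, so the total time is $O(m\log m)$.

If $P=Q$, start with $v=u$. Apply the procedure above with the left half of the block as sources and the right half as targets, and then recurse within each half. This covers every pair $j<i$ in $O(m\log^2m)$ time. ∎

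**Theorem 4.4 (Main theorem).** *In the model of Section 2, for all $2\le B\le n$ and all integers $1\le s\le\log n$, an optimal V-Optimal histogram with arbitrary positive weights can be computed deterministically in*
$$nB\log^2 n\cdot2^{O(s^2+s\sqrt{\log B})}\ \text{ time and }\ O\!\left(\frac{(s+\sqrt{\log B})\,n}{2^s}+\log n\right)\text{ words}.$$
*In particular:*

1. *For every $\varepsilon>0$ there is $c>0$ such that $O(n^{1+\varepsilon}B)$ time and $O(n/2^{c\sqrt{\log n}})$ words suffice.*
2. *Time $n^{1+o(1)}B$ and $O(n/2^{(\log n)^{1/3}})$ words suffice.*
3. *For every constant $c$, polynomial time and $O(n/2^{c\sqrt{\log n}})$ words suffice.*

**Proof.** Combine Theorem 3.2 with Lemma 4.3. For $s=\lceil2c\sqrt{\log n}\rceil$, the exponential factor is $n^{O(c+c^2)+o(1)}$ and the space is $O(n/2^{c\sqrt{\log n}})$. This gives parts 1 and 3. For part 2, take $s=\lceil2(\log n)^{1/3}\rceil$. ∎

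## 5 Example II: Piecewise polynomials

Call a bucket cost *algebraic* if $c(j,i)=F(\sigma_j,\sigma_i)$ for $j<i$, where:

- $F$ is a fixed semialgebraic function;
- $\sigma_i$ is a vector of $O(1)$ prefix sums, each of whose terms can be computed in $O(1)$ time.

Weighted least squares with polynomial pieces of fixed degree is algebraic. Its bucket error is the minimum of a quadratic whose coefficients are differences of prefix sums of $w_rr^a$, $w_rr^ax_r$ and $w_rx_r^2$, for boundedly many $a$. The same holds for vector data of fixed dimension.

**Lemma 5.1.** *For an algebraic cost there is a constant $A\ge2$ such that a block step takes $O(n+m^{2-1/A}\log m)$ time and $O(m)$ words.*

**Proof.** We use the standard devices of linearization and grouping. Obtain the vectors $\sigma_i$ on both blocks by a scan, and suppose that $P<Q$.

Take a group of $q$ sources with finite values. By (F1), the comparison
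$$u(j)+F(\sigma_j,\sigma)\le u(j')+F(\sigma_{j'},\sigma)$$
is decided by the signs of $O(1)$ polynomials of bounded degree in $\sigma$. Treat each monomial as a coordinate. All comparisons within the group are then decided by $O(q^2)$ hyperplanes in fixed dimension.

Apply (F3), and label each face with the best source that its signs determine. A face that contains no lifted point can be labelled arbitrarily. This takes $O(q^A)$ time and space for some constant $A\ge2$. Each target then finds its best source in the group in $O(\log q)$ time.

Choose $q=\lceil m^{1/A}\rceil$ and process the $O(m/q)$ groups one at a time. Each takes $O(m\log m)$ time and $O(m)$ words. The case $P=Q$ follows by halving, as in Lemma 4.3, and its costs form a geometric series. ∎

**Theorem 5.2.** *For every algebraic cost there are $\delta,c>0$ such that, in the model of Section 2, Problem 1 can be solved deterministically in $O(n^{2-\delta}B)$ time and $O(n/2^{c\sqrt{\log n}})$ words.*

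**Proof.** Apply Theorem 3.2 and Lemma 5.1 with $s=\lceil2c\sqrt{\log n}\rceil$. Choose $c$ so small that the exponential factor is $O(n^{1/(2A)})$. ∎

## 6 Example III: Wavelets

### 6.1 Previous algorithms

Let $E_v(\beta,b)$ be the least error below $v$ when its ancestors contribute $\beta$ and at most $b$ coefficients of its subtree are kept. Write $\oplus$ for sum or maximum, and $v_L,v_R$ for the children of $v$. The recurrence of [8, 9] is
$$E_v(\beta,b)=\min_{z\in\{0,1\},\ b_1+b_2+z=b}E_{v_L}(\beta+zc_v,b_1)\oplus E_{v_R}(\beta-zc_v,b_2).$$
The overall average is handled by trying both choices for it.

The value does not change beyond $b=n_v-1$. Guha's recursion computes the whole vector $E_v(\beta,\cdot)$ in $O(n_v^2\log n_v)$ time and $O(n_v)$ words. Truncated at budget $B$, its vectors occupy only $O(B\log(2n/B))$ words, so the results below matter mainly for large $B$.

### 6.2 Reducing the space

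For maximum error we fix the error and minimize the number of coefficients, following [13, 16]. Part 1 below is a simple observation about that approach.

**Theorem 6.1.** *In the model of Section 2, Problem 2 can be solved exactly:*

1. *for maximum error, in $O(n^2\log n)$ expected time and $O(\log n)$ words;*
2. *for either error and any integer $1\le s\le\log n$, deterministically in $2^{O(s^2)}n^2\log n$ time and $O(sn/2^s+\log n)$ words.*

*In particular, for every fixed $\varepsilon>0$, part 2 gives $O(n^{2+\varepsilon})$ time and $n/2^{\Omega(\sqrt{\log n})}$ words.*

**Proof.** *Part 1.* For an error bound $\eta$, the least number of coefficients needed satisfies
$$N_v(\beta)=\min_{z\in\{0,1\}}\{z+N_{v_L}(\beta+zc_v)+N_{v_R}(\beta-zc_v)\},$$
with value $0$ or $\infty$ at a leaf. Each call makes four recursive calls and spends $O(n_v)$ time computing $c_v$. Evaluation therefore takes $O(n_v^2)$ time and $O(\log n)$ words.

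The optimal error is one of the $O(n^2)$ leaf errors met by this recursion, and this list does not depend on $\eta$. Keep an infeasible lower bound and a feasible upper bound, initially $-\infty$ and $+\infty$. One traversal counts the candidates strictly between them, and a second selects a uniformly random one. Test it and update a bound.

Each round removes a constant fraction of the candidates with constant probability. After $O(\log n)$ expected rounds none remain, and the upper bound is the optimum. Recover the choices from the root down, in time $\sum_vO(n_v^2)=O(n^2)$.

*Part 2.* Let $k=2^s$ and $m=n/k$. For $0\le q<k$, let *window* $q$ consist of the budgets $qm,\dots,qm+m-1$. We compute one window of $E_v(\beta,\cdot)$ at a time.

If $n_v\le m$, compute the whole vector. Otherwise, if $b=b_1+b_2+z$ lies in window $q$, then the windows $q_1,q_2$ of $b_1,b_2$ satisfy $q_1+q_2\in\{q-1,q\}$. For each of the at most $4k$ triples $(z,q_1,q_2)$, compute the two windows recursively and combine them in $O(m^2)$ time.

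The depth is $s$, so there are $O((8k)^s)$ calls. Each does $O(n^2\log n)$ work of its own and holds $O(m)$ words.

To recover the coefficients, record the minimizing $(z,b_1)$ and repeat the computation at both children. Fewer than $k$ nodes have $n_v>m$, and the others cost $O(nm\log n)$ in total. The stack takes $O(\log n)$ words. ∎

## 7 How far can the space be reduced?

We now encode bounded-distance reachability in an unweighted V-Optimal instance. For short distances, the instance is not much larger than the graph.

Take a directed graph on the vertices $0,\dots,N-1$ and add a loop at every vertex. Let $M$ be the resulting number of edges. Given vertices $u,v$ and $1\le\ell\le N$, we want to decide whether $\mathrm{dist}(u,v)\le\ell$.

### 7.1 From graphs to stages

A *stage* is a nonempty set of pairs $(\kappa,\kappa')$ of integers in $[0,5M]$ such that the difference of any two pairs satisfies
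$$|\Delta\kappa-\Delta\kappa'|\le2\,|\Delta\kappa+\Delta\kappa'|.\tag{1}$$
A *chain* through a sequence of stages picks one pair from each, so that the second entry of each pair equals the first entry of the next.

**Lemma 7.1.** *There is a sequence of $\Gamma=O(\ell\log N)$ stages, computable in $O(\log N)$ bits of space, that has a chain if and only if $\mathrm{dist}(u,v)\le\ell$.*

**Proof.** The stages perform a radix sort of the edges. Let $\nu=\lceil\log N\rceil$. For $0\le j\le\nu$, let $\rho_j(e)\in[0,M-1]$ be the rank of edge $e$ in the lexicographic order by $(\mathrm{head}\bmod2^j,\ \mathrm{tail},\ \mathrm{index})$. For $j\ge1$, put
$$\pi_j(e)=\rho_{j-1}(e)+4Mz_j(e),$$
where $z_j(e)$ is the $j$-th lowest bit of the head of $e$. Then $\pi_j$ and $\rho_j$ order the edges in the same way.

A *round* consists of the following stages, each with one pair for every edge $e$:

- first, $(\mathrm{tail}(e),\rho_0(e))$;
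- for $j=1,\dots,\nu$, the stage $(\rho_{j-1}(e),\pi_j(e))$ followed by the stage $(\pi_j(e),\rho_j(e))$;
- last, $(\rho_\nu(e),\mathrm{head}(e))$.

Condition (1) holds whenever $\Delta\kappa\,\Delta\kappa'\ge0$. This covers every case except two pairs $(\rho_{j-1},\pi_j)$ with different bits $z_j$. For those, $|\Delta\kappa-\Delta\kappa'|=4M$ and $|\Delta\kappa+\Delta\kappa'|\ge2M$, so (1) holds again.

The maps $\rho_j$ and $\pi_j$ are injective. Hence a chain through a round follows a single edge from tail to head. Use $\ell$ rounds, preceded by the stage $\{(u,u)\}$ and followed by the stage $\{(v,v)\}$. Each rank can be computed by counting. ∎

### 7.2 From stages to data

Let $C$ be a sufficiently large integer constant. Up to the end of Lemma 7.3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C$. Set
$$R=CM,\qquad K=C\Gamma,\qquad G=KR,\qquad H=G^4,\qquad n=\Gamma G,\qquad B=3\Gamma+1.$$

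Each pair $(\kappa,\kappa')$ of stage $g\in\{1,\dots,\Gamma\}$ becomes a *marker* with parameters
$$p=R+(-1)^g\kappa,\qquad q=R-(-1)^g\kappa',$$
$$a=\Bigl\lfloor\frac{Gp}{p+q}\Bigr\rfloor,\qquad b=G-a-2,\qquad y=\Bigl\lfloor\frac{G^2R}{p+q}\Bigr\rfloor,\qquad\varphi=\frac{y^2}a+\frac{y^2}b .$$
Pairs in consecutive stages match exactly when $q$ for the first equals $p$ for the second.

Up to factors $1+O(1/C)$, the numbers $p,q$ equal $R$, the numbers $a,b$ equal $G/2$, and $y$ equals $G^2/2$. Allowing for the rounding,
$$y/a=GR/p+O(1),\qquad y/b=GR/q+O(1).\tag{2}$$

For two distinct markers of one stage, let $\delta=|\Delta(p-q)|$. By (1), we have $1\le\delta\le10M$ and $|\Delta(p+q)|\le2\delta$. Also
$$\frac{Gp}{p+q}=\frac G2+\frac G2\cdot\frac{p-q}{p+q},\qquad \frac{|p-q|}{p+q}=O(1/C).$$
Hence $(p-q)/(p+q)$ differs by $\Omega(\delta/R)$ between the two markers, while $1/(p+q)$ differs by $O(\delta/R^2)$. This gives
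$$|\Delta a|=\Omega(K\delta),\qquad|\Delta y|=O(GK\delta).\tag{3}$$

We specify the data by its prefix sums. For each marker, let $\tau=(g-1)G+a$ and put
$$S_\tau=S_{\tau+2}=(-1)^gy,\qquad S_{\tau+1}=(-1)^gy+H-\frac{\lfloor\varphi\rfloor}{4H}.$$
All other $S_t$, for $0\le t\le n$, are zero. Call $\tau+1$ a *peak*. By (3) and the estimates for $a$ and $b$, peaks are at distance at least $7$ from each other and from $0$ and $n$.

The actual input is $x_t=4H(S_t-S_{t-1})$, which consists of integers of $O(\log n)$ bits. The factor $4H$ does not affect the optimal boundaries, so we ignore it.

A histogram *selects* a marker if $\tau,\tau+1,\tau+2$ are all boundaries.

**Lemma 7.2.** *Every optimal histogram with at most $B$ buckets selects exactly $\Gamma$ markers and has no other interior boundary.*

**Proof.** We have $S_t=H+O(G^2)$ at a peak and $S_t=O(G^2)$ elsewhere. Since $B\le G$, the total gain of a histogram is $H^2(\gamma+O(1/G))$. Here $\gamma$ is the sum of $1/\text{length}$ over the buckets with exactly one end at a peak.

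Charge each term of $\gamma$ to the two ends of its bucket.

- For length $1$, charge $1/3$ to the peak and $2/3$ to the other end.
- For length $2$ or $3$, split the term equally.
- For length at least $4$, charge the whole term to the peak.

A boundary that is not a peak is charged at most once, and $0$ and $n$ are never charged. Thus every boundary receives at most $2/3$. It receives more than $7/12$ only if it is a peak with both adjacent positions as boundaries, or is adjacent to a peak that is a boundary.

There are at most $3\Gamma$ interior boundaries. So $\gamma=2\Gamma$ for histograms of the stated form, and $\gamma\le2\Gamma-1/12$ for all others. Histograms of the stated form exist, and for large $C$ this gap dominates the $O(1/G)$ term. ∎

**Lemma 7.3.** *If a chain exists, then the markers selected by any optimal histogram form a chain.*

**Proof.** Consider a histogram of the form in Lemma 7.2. The two unit buckets of a selected marker have total gain
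$$2\bigl(H-\lfloor\varphi\rfloor/(4H)\bigr)^2=2H^2-\varphi+O(1).$$

Each other bucket runs from a marker, or from $0$, to the next marker, or to $n$. Using primes for the marker on its right, define its *defect* as
$$\frac{y^2}{b}+\frac{y'^2}{a'}-\text{gain},$$
omitting the corresponding fraction when an end is $0$ or $n$. If $D$ is the sum of the defects, the total gain is $2\Gamma H^2-D+O(\Gamma)$. There are three kinds of bucket.

*An end bucket.* The first bucket has gain $y'^2/\tau'$, and $\tau'\ge a'$. Its defect is nonnegative, and is zero if its marker is in stage $1$. The last bucket is symmetric.

*A bucket between markers of the same stage.* By (3), its gain is
$$\frac{(\Delta y)^2}{|\Delta a|-2}=O(G^2K\delta)=O(G^3/C).$$
The two fractions add up to $G^3(1+O(1/C))$. So the defect is at least $G^3/2\ge GK^2$.

*A bucket between markers of different stages.* Its gain is at most $(y+y')^2/(b+a')$, with equality when the stages are consecutive. Its defect is therefore at least
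$$\frac{y^2}b+\frac{y'^2}{a'}-\frac{(y+y')^2}{b+a'}=\frac{ba'}{b+a'}\Bigl(\frac yb-\frac{y'}{a'}\Bigr)^2\ge0,$$
again with equality for consecutive stages. If the stages are consecutive and $q=p'$, then (2) makes the defect $O(G)$. If they are consecutive and $q\ne p'$, then $|GR/q-GR/p'|=\Omega(K)$, so the defect is $\Omega(GK^2)$.

Thus all defects are nonnegative, and a chain has $D=O(\Gamma G)$. Any other selection of $\Gamma$ markers has either two markers in one stage or a mismatch between consecutive stages. It then has $D=\Omega(GK^2)=\Omega(C^2\Gamma^2G)$, and is worse than a chain when $C$ is large. ∎

**Theorem 7.4.** *Let $f$ be a nondecreasing integer function, computable in $O(\log n)$ bits of space, with $0\le f(n)\le\log n$. Suppose a deterministic polynomial-time algorithm finds an optimal unweighted $B$-bucket V-Optimal histogram of $n$ integers of $O(\log n)$ bits, for every $B$, using $O(n/2^{f(n)})$ words of $B\log^{O(1)}n$ bits each. Then reachability in directed graphs with $N$ vertices and $O(N)$ edges can be decided in polynomial time using $N\log^{O(1)}N/2^{f(N)/4}$ bits.*

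**Proof.** Let $L=2^{\lfloor f(N)/4\rfloor}$. To test $\mathrm{dist}(u,v)\le\ell$ for $\ell\le L$, run the algorithm on the instance above, computing each input number on demand in $O(\log N)$ bits. Store the output and check whether it describes a chain. By Lemmas 7.1 and 7.3, this decides the test.

Here $N\le n=O(L^2N\log^2N)$ and $B=O(L\log N)$. So the test uses $\sigma=L^3N\log^{O(1)}N/2^{f(N)}$ bits.

Barnes et al. [1] show that if distances up to $L$ can be tested in polynomial time and $\sigma$ bits, then reachability can be decided in polynomial time and $O(\sigma+(N/L)\log N)$ bits. Their method is a breadth-first search that stores only every $L$-th level. Substituting our values of $L$ and $\sigma$ proves the theorem. ∎

With $f(n)=\omega(\sqrt{\log n})$, the conclusion would improve on [1] for sparse graphs, for which we know of no better bound. A polynomial-time histogram algorithm using $n^{1-\Omega(1)}$ such words would give $N^{1-\Omega(1)}$ bits for those graphs. The theorem is a reduction, and does not give an unconditional lower bound.

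## 8 Summary

With read-only input and unit-cost arithmetic, an exact V-Optimal histogram can be built in $n/2^{\Omega(\sqrt{\log n})}$ words and $O(n^{1+\varepsilon}B)$ time, for every $B$. Sublinear space also suffices for least-squares polynomial pieces of fixed degree and for Haar synopses. For V-Optimal histograms, a substantially smaller space bound in polynomial time would require progress on directed reachability. We know of no such obstacle for wavelets with additive errors, where $n^{1-\Omega(1)}$ words may be attainable.
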